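# Optimal Tracking of Drifting Structural Equation Model Topologies from a Single Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic structural equation models (SEMs) are used to track a directed network from the contagions that spread over it. Existing guarantees either compare a tracker with least-squares fits, or require known inputs and more contagions than any node has parents. This paper shows that, when the edge weights drift randomly and independently, one contagion with an unknown input suffices on every directed graph, cycles included. A polynomial-time online algorithm recovers the edge set exactly. For bounded degrees, it estimates the current weights at all $N$ nodes with squared error $O((\sigma\epsilon)^{1/4}\log N)$, where $\epsilon$ is the drift per time slot and $\sigma\ge\epsilon$ is the noise level. The exponent $1/4$ becomes $1/2$ with two contagions, and $1$ with more contagions than parents. Matching lower bounds show that the three exponents and the factor $\log N$ cannot be improved.

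## I. Introduction

The directed links of a social, biological or economic network are often hidden and must be inferred from signals recorded at its nodes. SEMs suit this task because they allow feedback and use exogenous inputs to orient the edges. Each input pattern, or *contagion*, gives one linear equation per node. Without noise, a generic network of in-degree at most $K$ is identifiable from $C\ge 2K+1$ contagions with known inputs [1], [2]. If $C\le K$, the equations do not determine the weights even when the graph is given.

A dynamic SEM with fixed inputs and changing weights was introduced in [3]. Zaman, Lopez Ramos and Beferull-Lozano [4] bounded the dynamic regret of a proximal tracker for it. Their bound assumes strong convexity, and its comparators are regularized least-squares fits. Since the regressors are endogenous, these fits need not be close to the true network. Bounds on the parameter error, classical [5] or recent [6], rest on excitation or restricted-eigenvalue conditions. This leaves open whether the true topology can be tracked from few contagions, and how accurately.

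Nonstationarity is known to aid identification. Changes in input or noise variances can identify a cyclic network that stays fixed across those changes [7]–[9]. Closest to the present model, Huang et al. [10] identify the graph and the hyperparameters of an SEM with autoregressive coefficients. They assume an acyclic graph, uncorrelated errors and a sufficiently long series, and give no rate for the current weights.

Here the drift of the weights is used as the source of excitation. The level of a node controls how strongly the equations of its children fluctuate, and this yields a linear system for each row of the adjacency matrix. The resulting error at a node with $K_i\ge1$ parents is as follows.

| Contagions | Inputs | Squared error |
|---|---|---|
| $C>K_i$ | known | $\sigma\epsilon\,\log N$ |
| $2\le C\le K_i$ | unknown | $(\sigma\epsilon)^{1/2}\log N$ |
| $C=1$ | unknown | $(\sigma\epsilon)^{1/4}\log N$ |

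Each rate is optimal in the worst case, even for trackers that know the graph and the inputs. The errors may be arbitrarily correlated across nodes.

Several tools are borrowed. Picard [11] used quadratic variation to filter unobserved coordinates. The covariation estimates below combine pre-averaging [12] with Zhou's lagged products [13]. The covariation of a process with its own variance is the leverage effect of econometrics [14], and slow optimal rates for hidden volatility appear in [15]. The first linear program below is a variant of CLIME [16]. The contributions are the identification of an arbitrary directed network from these statistics, its stability uniformly in $N$, and the sharp network-wide rates.

Sec. II states the model and derives the algorithm. Sec. III proves the upper and lower bounds. Sec. IV works through an example, and Sec. V concludes.

## II. Model and Problem Formulation

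At slot $t$, the intensities of $C$ contagions at $N$ nodes form a matrix $Y^t\in\mathbb R^{N\times C}$ that obeys [3], [4]

$$Y^t=A^tY^t+B^tX+E^t. \tag{1}$$

The susceptibility matrix $X$ is fixed, $B^t=\mathrm{diag}(b_1^t,\dots,b_N^t)$, and $E^t$ collects the errors. Row $i$ of $A^t$, denoted $a_i^t$, is supported on an unknown parent set $P_i\not\ni i$ of size $K_i$.

Stack the edge weights and the gains $b_i$ into a state $z$. It evolves as

$$dz=\mu(z)\,ds+Q^{1/2}dW,\qquad z^t=z(t\epsilon^2), \tag{2}$$

where $W$ is a standard Brownian motion and $\mu$ is Lipschitz. The matrix $Q$ is diagonal, with entry $q_{ij}$ for $a_{ij}$ and $q_{i0}$ for $b_i$. Set $q_{ij}=0$ for nodes $j\notin P_i$. The choice $\mu=0$ gives the random-walk model of adaptive filtering, and a linear $\mu$ gives autoregressive weights.

The problem is to estimate $A^t$ from $Y^1,\dots,Y^t$ without knowing the graph, $\mu$, $Q$ or the error covariance. For errors of scale $\sigma\ge0$, the relevant small parameter is

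$$\eta=\epsilon\max\{\sigma,\epsilon\}.$$

*Notation.* Let $M=(I-A)^{-1}$ have columns $m_i$, and let $I-A$ have rows $\theta_i^\top$. Thus $\theta_i^\top m_k$ is $1$ if $i=k$ and $0$ otherwise. The noise-free response is $F(z)=MBX$. The first two columns of $F$ are $y,y'$, and those of $X$ are $x,x'$; the second columns are used only if $C\ge2$. Unit vectors are $e_j$, and $v_{-i}$ omits entry $i$ of $v$. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum. Distances between states use the maximum norm.

### A. Identification from one contagion

For smooth functions of the state, $\Gamma(f,g)=\nabla f^\top Q\nabla g$ is the rate of their quadratic covariation. Define

$$\Sigma_{jk}=\Gamma(y_j,y_k),\qquad \Sigma'_{jk}=\Gamma(y_j,y'_k),\qquad H_{jk,l}=\Gamma(\Sigma_{jk},y_l).$$

Since $\partial y/\partial a_{ij}=y_jm_i$ and $\partial y/\partial b_i=x_im_i$,

$$\Sigma=\sum_iD_im_im_i^\top,\qquad D_i=\sum_{j\in P_i}q_{ij}y_j^2+q_{i0}x_i^2. \tag{3}$$

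Suppose that all $y_j$ and $D_i$ are nonzero. In the same way,

$$\Sigma'=\sum_i\lambda_iD_im_im_i^\top,\qquad \lambda_i=\frac1{D_i}\Big(\sum_{j\in P_i}q_{ij}y_jy'_j+q_{i0}x_ix'_i\Big). \tag{4}$$

Let $\psi_i\in\mathbb R^N$ have entries $q_{ij}y_j$. The operator $\Gamma_l=\Gamma(\cdot,y_l)$ obeys the product rule, and

$$\Gamma_lA=\sum_iM_{li}e_i\psi_i^\top,\qquad \Gamma_lM=M(\Gamma_lA)M,\qquad \Gamma_lD_i=2(\Sigma\psi_i)_l.$$

Applying it to $\Sigma=M\,\mathrm{diag}(D_i)M^\top$ gives

$$H_{jk,l}=2S_{jk,l}+S_{jl,k}+S_{kl,j},\qquad S_{jk,l}:=\sum_iM_{ji}M_{ki}(\Sigma\psi_i)_l.$$

Because $S$ is symmetric in its first two indices, this relation can be inverted:

$$S_{jk,l}=\tfrac14\big(3H_{jk,l}-H_{jl,k}-H_{kl,j}\big). \tag{5}$$

Contracting the last index with a vector $w$ gives the matrices

$$S[w]=\sum_i(\psi_i^\top\Sigma w)\,m_im_i^\top,\qquad R_j:=S[\Sigma^{-1}e_j]=y_j\sum_iq_{ij}m_im_i^\top. \tag{6}$$

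Thus $R_j$ is computable from $(\Sigma,H)$, and only the children of $j$ contribute to it.

Now consider the following linear system in $(\theta,\nu)$:

$$e_i^\top\theta=1,\qquad R_i\theta=0,\qquad(\Sigma\theta+R_i\nu)_{-i}=0. \tag{7}$$

It is solved by $\theta=\theta_i$ together with

$$\nu_i=-D_i\sum_{k:\,i\in P_k}\frac{a_{ki}}{q_{ki}y_i}\,\theta_k. \tag{8}$$

Indeed, $R_i\theta_i=0$ because $q_{ii}=0$, and $\Sigma\theta_i+R_i\nu_i=D_i(m_i-\sum_ka_{ki}m_k)=D_ie_i$.

Conversely, expand any $\theta$ as $\sum_k\omega_k\theta_k$, where $\omega_k=m_k^\top\theta$. For every $\nu$,

$$\begin{aligned}
q_{ki}y_i\,\omega_k&=\theta_k^\top R_i\theta&&\text{if } i\in P_k,\\
D_k\,\omega_k&=(\theta_k)_{-i}^\top(\Sigma\theta+R_i\nu)_{-i}&&\text{if } i\notin P_k,\ k\ne i,\\
\omega_i&=e_i^\top\theta+\textstyle\sum_ka_{ki}\omega_k.
\end{aligned} \tag{9}$$

The second line holds because in that case $\theta_k^\top R_i=0$ and entry $i$ of $\theta_k$ vanishes. Hence (7) forces $\omega=e_i$, that is, $\theta=\theta_i$. So $(\Sigma,H)$ determines $A$ on every directed graph, with no permutation ambiguity. It also determines the edge set, since $\theta_i^\top R_j\theta_i=q_{ij}y_j$.

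### B. Online algorithm

Time is divided into nested blocks.

- A level-0 block has $n_0=\max\{1,\lceil\sigma/\epsilon\rceil\}$ slots and lasts $\delta_0=n_0\epsilon^2$ in the time of (2).
- For $k=1,2$, a level-$k$ block has $n_k=\lceil\delta_{k-1}^{-1/2}\rceil$ blocks of level $k-1$ and lasts $\delta_k=n_k\delta_{k-1}$.

Thus $\delta_0,\delta_1,\delta_2$ are of orders $\eta,\eta^{1/2},\eta^{1/4}$. For two sequences of $m\ge4$ values spaced $\delta$ apart, put

$$[u,v]=\frac1{(m-3)\delta}\sum_{n=2}^{m-2}(u_{n+1}-u_n)(v_{n+2}-v_{n-1}).$$

Let $L$ be the bound in the assumptions of Sec. III, and let $\Lambda$ be a sufficiently large constant determined by $L$. The statistics are formed as follows.

- Each level-0 block yields $\hat F$, the average of its $Y^t$. The first two columns of $\hat F$ are $\hat y,\hat y'$.
- Each level-1 block yields $\hat\Sigma_{jk}=[\hat y_j,\hat y_k]$ and $\hat\Sigma'_{jk}=[\hat y_j,\hat y'_k]$, both clipped to $[-\Lambda,\Lambda]$. It also yields $\bar y$, its last value of $\hat y$.
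- Each level-2 block yields $\hat H_{jk,l}=[\hat\Sigma_{jk},\bar y_l]$, and hence $\hat S$ through (5).

At every slot, the latest complete block of each level is used.

---

**Algorithm 1: Tracking a drifting SEM topology**

**Input:** $\epsilon,\sigma,L,\{Y^t\}$; $X$ is needed only in line 5. **Output:** $\{\hat A^t\}$.

For each $t\ge n_0n_1n_2$:

1. Update $\hat F,\hat\Sigma,\hat\Sigma',\hat S$.
2. For each $j$, let $\hat w_j$ minimize $\|\hat\Sigma w-e_j\|_\infty$ over $\|w\|_1\le\Lambda$. Set $\hat R_j=\hat S[\hat w_j]$.

Then, for each node $i$:

3. Let $(\theta,\nu)$ minimize $\max\{\|\hat R_i\theta\|_\infty,\|(\hat\Sigma\theta+\hat R_i\nu)_{-i}\|_\infty\}$ subject to $e_i^\top\theta=1$ and $\|\theta\|_1,\|\nu\|_1\le\Lambda$.
4. Set $\hat P_i=\{j\ne i:|\theta^\top\hat R_j\theta|>1/(2L^2)\}$. Zero the entries of $\theta$ outside $\hat P_i\cup\{i\}$. Below, $\theta$ keeps this support and $e_i^\top\theta=1$.
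5. If $1\le|\hat P_i|<C$, let $(\theta,b)$ minimize $\|\hat F^\top\theta-bX^\top e_i\|_\infty$.
6. If $2\le C\le|\hat P_i|$, repeat $\lceil\log_2(1/\eta)\rceil$ times: set $\hat\lambda=\theta^\top\hat\Sigma'\theta/\theta^\top\hat\Sigma\theta$, then let $\theta$ minimize $\|(\hat\Sigma'-\hat\lambda\hat\Sigma)\theta\|_\infty$.
7. Output $\hat a_i^t=e_i-\theta$.

---

Every minimization is a linear program with $O(N+C)$ variables and constraints. The statistics are running sums, so the memory does not grow with $t$.

## III. Tracking Error Analysis

The tracker is compared with the true weights. Guarantees are given on a closed set $\mathcal K$ of states, which must exclude those where $I-A$ is singular.

Let $\mathcal F_s$ be generated by $z(0)$, by $W$ up to time $s$, and by the errors up to time $s$. The process $W$ is assumed to be a Brownian motion for this filtration. A variable $V$ is *sub-Gaussian with scale $v$* if $\mathbb E\exp(V^2/v^2)\le2$. For some $L\ge1$, the following are assumed.

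**A1.** *Bounded network.* The number $C$, all in- and out-degrees, and all $|X_{ic}|$ are at most $L$.

**A2.** *Drifting edges.* On every edge $1/L\le q_{ij}\le L$. Also $0\le q_{i0}\le L$, and $q_{i0}x_i^2\ge1/L$ if $i$ has no parents. Within distance $1$ of $\mathcal K$, $\|\mu\|_\infty\le L\log(eN)$.

**A3.** *Errors.* Condition on $z(0)$, on $W$ up to slot $t$, and on the earlier errors. If $z^t$ is within distance $1$ of $\mathcal K$, each entry of $E^t$ has mean zero and is sub-Gaussian with scale $L\sigma$.

**A4.** *Regular states.* On $\mathcal K$, $\|z\|_\infty\le L$, $\|M\|_\infty\le L$, and $|y_j|\ge1/L$ for all $j$.

**A5.** *Conditioning (void when $C=1$).* On $\mathcal K$, for all $h$ supported on $P_i$ and all real $b$:

- if $1\le K_i<C$, then $\|F^\top h+bX^\top e_i\|_\infty\ge\max\{\|h\|_\infty,|b|\}/L$;
- if $2\le C\le K_i$, then $\|(\Sigma'-\lambda_i\Sigma)h\|_\infty\ge\|h\|_\infty/L$.

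These assumptions exclude no graph. Suppose that all $q_{i0}>0$ and no minor of $X$ vanishes. Then almost every state has a neighborhood on which A4 and A5 hold for some $L$. To see this, note that each condition follows from the nonvanishing of a rational function, so it suffices to check it at one point. At $A=0$, $B=I$ we have $F=X$, which settles A4 and the first part of A5. At $A=B=0$ the numbers $\lambda_i=x_i'/x_i$ are distinct. Whenever they are distinct, the kernel of $\Sigma'-\lambda_i\Sigma$ is spanned by $\theta_i$, which is not supported on $P_i$.

For large networks, A4 holds uniformly in $N$ if, for example, the weights are nonnegative with row sums at most $0.9$, and the gains are bounded with $b_ix_i\ge1$. The logarithm in A2 permits enough mean reversion to confine all the weights at once. If every node has a parent, $BX$ may be an unknown constant.

**Theorem 1.** *Under A1–A5 there is a constant $c$, depending only on $L$, with the following property. Let $\alpha\in(0,1)$ and $\ell=\log(eN/\alpha)$, and suppose that $\eta\ell^4\le1/c$. Fix a slot $t\ge n_0n_1n_2$. Outside an event of probability at most $\alpha$, if $z^t\in\mathcal K$, then Algorithm 1 gives $\hat P_i=P_i$ and*

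$$\|\hat a_i^t-a_i^t\|_2^2\le c\,\ell\cdot\begin{cases}\eta,&C>K_i,\\ \eta^{1/2},&2\le C\le K_i,\\ \eta^{1/4},&C=1\le K_i,\end{cases}$$

*simultaneously for all nodes $i$.*

*Proof.* Constants $c$ depend only on $L$ and may change between lines. By hypothesis, $\ell\delta_2$ is smaller than any constant we need. "With high probability" means with failure probability at most $ce^{-c'\ell}$, where $c'$ can be made large by enlarging the other constants. At most $cN^3$ such events are used, so their total failure probability is at most $\alpha$.

*Step 1: bounds free of $N$.* Consider the complex polydisc of radius $1/(2L^2)$ around a point of $\mathcal K$. There the Neumann series gives $\|M\|_\infty\le2L$, so the entries of $F$ are holomorphic and bounded by $c$.

Let $f$ be any function that is holomorphic and bounded by $c$ on a polydisc of constant radius. On the polydisc of half that radius, Cauchy's estimate along complex lines gives

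$$|h^\top\nabla f|\le c,\qquad |h^\top(\nabla^2f)h|\le c\qquad\text{for all complex } h \text{ with } \|h\|_\infty\le1.$$

Multiplying the entries of $h$ by independent random signs and averaging removes the mixed derivatives from the second bound. Choosing the phases of $h$ then gives

$$\sum_p|\partial_pf|\le c,\qquad\sum_p|\partial_p^2f|\le c, \tag{10}$$

where $p$ ranges over the coordinates of the state. In particular, $\Gamma$ maps two such functions to another one on the smaller polydisc.

Apply this three times. It gives a constant $r\le1/2$ such that the entries of $F,\Sigma,\Sigma',H$ are bounded by $c$ and satisfy (10) within distance $2r$ of $\mathcal K$. By Itô's formula, they have drift at most $c\ell$ and variance rate at most $c$ there. Call an Itô process with these two bounds *tame*.

*Step 2: localization.* Let $s=t\epsilon^2$, and let $s_0\ge s-2\delta_2$ be the start of the latest complete level-2 block. While $z$ is within $2r$ of $\mathcal K$, each coordinate is a scaled Brownian motion plus a drift of at most $L\ell$. Hence, with high probability, over a time $2\delta_k$ after a given stopping time and until it leaves that region,

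$$z\ \text{ moves by at most }\ c\sqrt{\ell\delta_k}<r. \tag{11}$$

Suppose that $z(s_0)$ is farther than $r$ from $\mathcal K$. Applying (11) from the first time the distance equals $r$ shows that $z^t\notin\mathcal K$ with high probability. We may therefore condition on $\mathcal F_{s_0}$ with $z(s_0)$ within $r$ of $\mathcal K$. Let $\tau$ be the first later time at distance $2r$. By (11), $\tau>s$ with high probability.

From time $\tau$ on, let $F$ continue with zero drift and with its diffusion coefficient frozen, and set the observation errors to zero. This leaves the statistics unchanged when $\tau>s$. The modified $F$ is tame. Its covariation rates $\Sigma(z(\cdot\wedge\tau))$ and $\Sigma'(z(\cdot\wedge\tau))$ are tame and bounded by $\Lambda-1$. The entries of the observation error $M^tE^t$ are conditionally centered and sub-Gaussian with scale $c\sigma$.

*Step 3: covariation from noisy samples.* Let $\delta\in\{\delta_0,\delta_1\}$, so that $\ell\sqrt\delta\le1$, and let $m=\lceil\delta^{-1/2}\rceil$. Start the clock at the beginning of a block of the next level. Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal F_{n\delta}$.

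Call $(u_n)$ a *$\delta$-sample* of $f$ if $u_n$ is $\mathcal F_{n\delta}$-measurable and, under $\mathbb P_{n-1}$, the difference $u_n-f((n-1)\delta)$ is sub-Gaussian with scale $c\sqrt\delta$ and has mean of magnitude at most $c\ell\delta$.

Let $u,v$ be $\delta$-samples of tame processes $f,g$. Let $U$ be $[u,v]$ minus the average of $d\langle f,g\rangle/ds$ over $[\delta,(m-2)\delta]$. We claim that, for all $\rho>0$,

$$|\mathbb E_0U|\le c\ell\sqrt\delta,\qquad \mathbb P_0\big(|U|>c\ell\sqrt\delta+\rho\big)\le c\exp\Big(-\frac{\min\{\rho,\rho^2\}}{c\sqrt\delta}\Big). \tag{12}$$

Let $f_n,g_n$ be the increments of the martingale parts over the $n$th interval. Put $\tilde u_n=u_n-\mathbb E_{n-1}u_n$, and define $\tilde v_n$ likewise. All four are martingale differences, conditionally sub-Gaussian with scale $c\sqrt\delta$. Up to remainders bounded by $c\ell\delta$,

$$\begin{aligned}
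u_{n+1}-u_n&=(f_n-\tilde u_n)+\tilde u_{n+1},\\
v_{n+2}-v_{n-1}&=(g_{n-1}-\tilde v_{n-1})+g_n+g_{n+1}+\tilde v_{n+2}.
\end{aligned}$$

Products of terms with different indices have conditional mean zero. Therefore

$$\Pi_n=(u_{n+1}-u_n)(v_{n+2}-v_{n-1})-\int_{(n-1)\delta}^{n\delta}d\langle f,g\rangle-(\tilde u_{n+1}g_{n+1}-\tilde u_ng_n)$$

satisfies $|\mathbb E_{n-2}\Pi_n|\le c\ell\delta^{3/2}$. It is $\mathcal F_{(n+2)\delta}$-measurable, and $\mathbb E_{n-2}\exp(|\Pi_n|/(c\delta))\le2$. The last bracket telescopes, so

$$(m-3)\delta\,U=\sum_{n=2}^{m-2}\Pi_n+\tilde u_{m-1}g_{m-1}-\tilde u_2g_2.$$

Within each residue class of $n$ modulo $4$, the terms $\Pi_n-\mathbb E_{n-2}\Pi_n$ are martingale differences. We use Bernstein's inequality in the following form: at most $m$ martingale differences with conditional moments $\mathbb E\exp(|d_n|/v)\le2$ satisfy

$$\mathbb P\Big(\Big|\sum_n d_n\Big|>mv\rho\Big)\le2e^{-m\min\{\rho,\rho^2\}/c}.$$

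(The proof in [17, Sec. 2.8] applies to conditional moment generating functions.) The two boundary products have the same exponential moment bound under $\mathbb P_0$. This proves (12).

*Step 4: accuracy of the statistics.* The errors averaged over a level-0 block have scale $c\sigma/\sqrt{n_0}\le c\sqrt{\delta_0}$. Thus $\hat F$ is entrywise a $\delta_0$-sample of $F$, and $\bar y$ is a $\delta_1$-sample of $y$.

Apply (12) with $\delta=\delta_0$, noting that $\sqrt{\delta_0}$ is of order $\delta_1$. Since $\Sigma$ is tame, the same bounds hold with its average replaced by its value at the start of the block. Clipping acts only on errors larger than $1$, so it changes the mean by at most $ce^{-1/(c\delta_1)}\le c\delta_1$. It also bounds the error by $2\Lambda$, which makes the tail in (12) sub-Gaussian with scale $c\sqrt{\delta_1}$. Hence $\hat\Sigma$ is a $\delta_1$-sample of $\Sigma$, and likewise for $\hat\Sigma'$.

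We can now apply (12) with $\delta=\delta_1$ to $\hat H$. By (10) and (11), replacing each target by its value at $z^t$ costs at most $c\sqrt{\ell\delta_k}$ at level $k$. Let $\Delta_0,\Delta_1,\Delta_2$ be the largest entrywise errors of $\hat F$, of $(\hat\Sigma,\hat\Sigma')$, and of $\hat H$. With high probability, if $z^t\in\mathcal K$,

$$\Delta_k\le c\sqrt{\ell\delta_k},\qquad k=0,1,2. \tag{13}$$

The rest of the proof is deterministic.

*Step 5: lines 2–4.* Put $\Delta=\Delta_1+\Delta_2$. By A1, A2 and A4, all $D_k$ lie in $[L^{-3},c]$. The vectors $\theta_k$ and $\psi_k$, the vector $\nu_i$ in (8), and the columns of $\Sigma^{-1}=\sum_k\theta_k\theta_k^\top/D_k$ have $\ell_1$-norms bounded in terms of $L$. Take $\Lambda$ above these bounds.

Since $\Sigma^{-1}e_j$ is feasible in line 2, we get $\|\Sigma\hat w_j-e_j\|_\infty\le2\Lambda\Delta$. By (5) and (6), every entry of $\hat R_j-R_j$ is then at most $c\Delta$ in magnitude.

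Since $(\theta_i,\nu_i)$ is feasible in line 3, the computed pair satisfies (7) with entrywise residuals at most $c\Delta$. The identities (9) give $\|\omega-e_i\|_\infty\le c\Delta$. The columns of $I-A$ have bounded $\ell_1$-norms, so

$$\|\theta-\theta_i\|_\infty\le c\Delta.$$

Moreover,

$$\theta^\top\hat R_j\theta=y_j\sum_kq_{kj}\omega_k^2+O(\Delta)=q_{ij}y_j+O(\Delta).$$

The leading term has magnitude at least $L^{-2}$ on edges and is zero elsewhere. Hence $\hat P_i=P_i$. As $K_i\le L$, (13) gives the bound for $C=1$. Rows without parents are recovered exactly.

*Step 6: lines 5 and 6.* In line 5, the true pair $(\theta_i,b_i)$ has residual at most $c\Delta_0$. For small $\Delta_0$, the first part of A5 holds for $\hat F$ with $2L$ in place of $L$. The minimizer therefore has error at most $c\Delta_0$.

In line 6, suppose that the current error is $\rho=\|\theta-\theta_i\|_\infty\le c\Delta$. By (3) and (4), $\Sigma'-\lambda_i\Sigma$ is symmetric and annihilates $\theta_i$. Also $\theta^\top\hat\Sigma\theta\ge D_i/2$. It follows that

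$$|\hat\lambda-\lambda_i|\le c(\Delta_1+\rho^2).$$

The argument used for line 5, now with the second part of A5, bounds the next error by $c(\Delta_1+\rho^2)\le c\Delta_1+\rho/2$. After the prescribed repetitions, the error is at most $c\Delta_1+\eta$. Together with (13), this proves the theorem. ∎

The next result shows that these rates cannot be improved. A *base model* consists of a graph on $N_0$ nodes with at least one edge, a positive definite diagonal $Q$, and a matrix $X$ with no vanishing minor. *Measurement noise* means $E^t=\sigma(I-A^t)\Xi^t$, where the $\Xi^t$ have independent standard Gaussian entries and are independent of the state. Equivalently, $Y^t=F(z^t)+\sigma\Xi^t$.

**Theorem 2.** *Fix a base model and one of the following values of $\kappa$:*

- *$\kappa=1$;*
- *$\kappa=1/2$, provided some node has at least $C$ parents;*
- *$\kappa=1/4$, provided $C=1$ and four nodes have the same set $P_i\cup\{i\}$.*

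*There are constants $L,c$, depending only on the base model, with the following property. For any $n\ge1$, take $n$ disjoint copies of the base model with measurement noise, so that $N=nN_0$. There are a linear drift, an initial state and a set $\mathcal K$ satisfying A1–A5 such that, whenever*

$$\epsilon\le\sigma,\qquad\eta^\kappa\log(eN)\le1/c,\qquad t\epsilon^2\ge\eta^\kappa,$$

*every estimator based on $Y^1,\dots,Y^t$ satisfies*

$$\mathbb P\Big(z^t\in\mathcal K\ \text{ and }\ \max_i\|\hat a_i^t-a_i^t\|_2^2\ge\frac{\eta^\kappa\log(eN)}c\Big)\ge\frac1{10}.$$

*This holds even if the estimator knows the graph, $X$, $Q$, $\mu$ and $z(0)$.*

*Proof.* Write $\kappa=2^{-k}$, $\eta_j=\eta^{2^{-j}}$ and $\ell=\log(eN)$. In the base model, let $F_0=F$ and $F_1=(F,\Gamma(F,F))$, where $\Gamma$ is applied to all pairs of entries. Choose a generic state $z_*$ near which A4 and A5 hold and both maps have constant rank.

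*Step 1: a hidden direction.* If $k\ge1$, we show that some direction in the kernel of $dF_{k-1}(z_*)$ changes an edge weight.

For $k=1$, take a node with $K_i\ge C$. The rows of $F$ indexed by $P_i$, together with the nonzero $i$th row of $X$, are linearly dependent. Moving $(a_i,b_i)$ along this dependence preserves $(I-A)F=BX$ and changes $a_i$.

For $k=2$, let $J$ be the set of four nodes. For an antisymmetric matrix $\Omega$ indexed by $J$, set

$$\dot\theta_i=\sum_{j\in J}\Omega_{ij}\sqrt{D_i/D_j}\;\theta_j,\qquad \dot b_i=\dot\theta_i^\top y/x_i\qquad(i\in J).$$

Each $\dot\theta_i$ is supported on $P_i\cup\{i\}$. The conditions $e_i^\top\dot\theta_i=0$ are four linear equations in six unknowns, so a nonzero $\Omega$ satisfies them. This gives a nonzero admissible change of $A$. The choice of $\dot b_i$ gives $\dot y=0$, and hence $\dot D_i=0$. By antisymmetry, $\Sigma^{-1}=\sum_i\theta_i\theta_i^\top/D_i$ also has zero derivative.

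Let $\phi$ be an edge weight changed by this direction. For $k=0$, let $\phi$ be any edge weight.

*Step 2: coordinates and drift.* Choose local coordinates $\xi=(\xi_0,\dots,\xi_k)$ near $z_*$ as follows. For $j<k$, the list $\xi_{\le j}=(\xi_0,\dots,\xi_j)$ is a maximal set of entries of $F_j$ with independent differentials. The last block completes the system and contains $\phi$, which Step 1 permits. By the constant-rank theorem, for $j<k$ the map $F_j$ is a smooth function of $\xi_{\le j}$ on a small closed coordinate cube $\mathcal U$ centered at $z_*$.

Set $\mathcal K=\mathcal U^n$. Start each copy at $z_*$ and give it the drift $-\gamma\ell(z-z_*)$. At any time, each coordinate is Gaussian with variance at most $\|Q\|_\infty/(2\gamma\ell)$. Fix the constant $\gamma$ so large that, at any given time, all copies lie in the concentric half-size cube with probability at least $0.99$. Then A1–A5 hold with an $L$ that does not depend on $n$.

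Inside $\mathcal U$, one copy obeys

$$d\xi=\beta(\xi)\,ds+G(\xi)\,d\tilde W, \tag{14}$$

where $\tilde W$ is a Brownian motion and $G$ is the lower Cholesky factor of $\Gamma(\xi,\xi)$. The drift $\beta$ is bounded and Lipschitz with constant $c\ell$.

Row block $j$ of $G$ depends only on $\xi_{\le j+1}$. This needs checking only for $k=2$ and $j=0$. In that case the block is determined by $\Gamma(\xi_0,\xi_0)$, whose entries belong to $F_1$.

Extend $\beta$, $G$ and $F$ outside $\mathcal U$ by clipping each coordinate to the cube. This preserves the bounds, the uniform invertibility of $G$, and the dependence on blocks.

*Step 3: two paths with the same data.* Let $s=t\epsilon^2$, and condition on $\mathcal F_{s-\eta_k}$ with the copy in the half-size cube. Fix $\rho>0$ with $\rho^2\le\ell\eta_k$. On $[s-\eta_k,s]$, define $\xi'=\xi+\zeta$ by $\zeta(s-\eta_k)=0$ and

$$d\zeta=u\,ds+\big(G(\xi')-G(\xi)\big)d\tilde W,\qquad u_j=-\frac{\zeta_j}{\eta_j}\quad(j<k),\qquad u_k=\frac\rho{\eta_k}e_\phi.$$

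Here $e_\phi$ is the unit vector of the coordinate $\phi$. Let $V_j=\sup\mathbb E\|\zeta_{\le j}\|_2^2$ over the interval. These quantities are finite because $G$ is bounded. Variation of constants and Itô's isometry give

$$V_j\le c\eta_jV_{j+1}\quad(j<k),\qquad V_k\le2\rho^2+c\eta_kV_k.$$

Since $\eta_k$ is small and $\eta_j=\eta_{j+1}^2$, it follows that

$$V_j\le c\rho^2\eta_j^2/\eta_k^2\qquad(0\le j\le k). \tag{15}$$

The path $\xi'$ solves (14) driven by $\tilde W+\int v\,ds$, where $v=G(\xi')^{-1}[u+\beta(\xi)-\beta(\xi')]$. By (15) and $\ell\eta_k\le1$,

$$\mathbb E\int\|v\|_2^2\,ds\le c\eta_k\Big(\sum_{j<k}\frac{V_j}{\eta_j^2}+\frac{\rho^2}{\eta_k^2}+\ell^2V_k\Big)\le\frac{c\rho^2}{\eta_k}.$$

The data $Y$ generated by $\xi$ are also generated by $\xi'$ if each $\Xi^t$ is shifted by $(F(\xi)-F(\xi'))/\sigma$. The interval contains at most $2\eta_k/\epsilon^2$ slots, and $\sigma\epsilon=\eta_0$. So the expected squared norms of these shifts total at most $c\eta_kV_0/\eta_0^2\le c\rho^2/\eta_k$.

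We use the entropy inequality of [18, Prop. 1]: for adapted $v$, the law of $\tilde W+\int v\,ds$ has relative entropy at most $\frac12\mathbb E\int\|v\|_2^2\,ds$ with respect to Wiener measure. It covers the $\Xi^t$ as well, once they are realized as later Brownian increments. By data processing,

$$\mathcal D:=\mathrm{KL}\big(\mathrm{law}(\xi',Y)\,\|\,\mathrm{law}(\xi,Y)\big)\le c\rho^2/\eta_k. \tag{16}$$

*Step 4: error in one copy.* The expected maximal displacement of either path is at most $c(\ell\eta_k+\rho+\sqrt{\eta_k})$, which is small. Their final values of $\phi$ differ by $\rho$ plus a centered variable of variance at most $c\eta_k\rho^2$. Hence, with probability at least $3/4$, both paths stay inside $\mathcal U$ and their final values of $\phi$ differ by at least $\rho/2$.

Fix an estimator $\hat\phi(Y)$. Let $\mathcal B$ be the set of path–data pairs for which the path stays inside $\mathcal U$ and $\hat\phi$ misses its final $\phi$ by at least $\rho/4$. Let $p$ and $p'$ be the probabilities of $\mathcal B$ for $(\xi,Y)$ and $(\xi',Y)$. The value $p$ is the same in the original and extended models, and $p+p'\ge3/4$.

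Thus either $p\ge1/4$ or $p'\ge1/2$. Data processing gives $\mathcal D\ge p'\log(1/p)-\log2$. In both cases $p\ge\frac14e^{-2\mathcal D}$. Take $\rho^2=\eta_k\log(en)/c$ with $c$ large. Then (16) gives $p\ge\frac14(en)^{-1/2}$.

*Step 5: all copies.* Given $\mathcal F_{s-\eta_k}$, the copies and their data are independent, so the posterior factorizes. The best probability of being accurate in every copy is therefore the product of the best individual probabilities. If all copies start in the half-size cube, some error is at least $\rho/4$ with probability at least

$$1-\big(1-\tfrac14(en)^{-1/2}\big)^n\ge0.14.$$

The event in the theorem thus has probability at least $0.99\cdot0.14-0.01>1/10$. Since $\log(en)\ge\log(eN)/c$, the proof is complete. ∎

**Remarks.**

1. *Speed limit.* The complete directed graph on four nodes is a base model for $\kappa=1/4$. So already at degree three, the optimal network-wide squared error with one contagion is of order $\eta^{1/4}\log N$. It reaches constant order when $\eta$ is of order $(\log N)^{-4}$.

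2. *Slow drift differs from no drift.* If $\epsilon=0$ and $C\le K_i$, the direction for $k=1$ in the last proof gives different static networks with the same response. Under measurement noise, no amount of data separates them. Yet the tracking error tends to zero as $\epsilon\downarrow0$.

3. *Rewiring.* The proof of Theorem 1 uses only the last $2n_0n_1n_2$ slots. The guarantee therefore resumes that many slots after any change of the graph or of $Q$.

4. *Scope of optimality.* For $C\ge2$, Theorem 2 with $n=1$ shows that the exponent of the worst node is optimal on every graph. For $C=1$, the exponent $1/4$ is optimal in the worst case, and particular graphs may allow up to $1/2$. The lower bounds use measurement noise. If the errors are known to be uncorrelated across equations, their covariance is extra information, which Algorithm 1 does not use.

## IV. Worked Example

The following calculation is exact; no simulations are reported. Consider a two-node feedback loop with $C=1$, $q_{12}=q_{21}=1$ and the constant input $Bx=(1/2,\,2/3)^\top$. Suppose that currently $a_{12}=1/2$ and $a_{21}=1/3$. Then $y=(1,1)^\top$. Since the input is unknown, this response is compatible with any pair of weights.

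Equations (3) and (6) give

$$\Sigma=\frac1{25}\begin{bmatrix}45&30\\30&40\end{bmatrix},\qquad R_1=\frac1{25}\begin{bmatrix}9&18\\18&36\end{bmatrix},\qquad R_2=\frac1{25}\begin{bmatrix}36&12\\12&4\end{bmatrix}.$$

Least squares on the noise-free increments would return $\Sigma_{12}/\Sigma_{22}=3/4$ and $\Sigma_{12}/\Sigma_{11}=2/3$. Both values are wrong because of the feedback. In contrast, the kernels of $R_1$ and $R_2$ are spanned by $(1,-1/2)^\top$ and $(-1/3,1)^\top$, which are the true rows of $I-A$.

## V. Conclusion

Independent random drift of the edge weights makes any directed SEM topology trackable from a single contagion with an unknown input. An online algorithm based on linear programs recovers the graph and attains squared error of order $\eta^\kappa\log N$, where $\kappa\in\{1/4,1/2,1\}$ depends on the number of contagions. Lower bounds match this in both $\eta$ and $N$. The analysis requires every edge to fluctuate, and the constants have not been optimized. Networks that mix static and drifting edges, and the sharp dependence on the degree, remain open.

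## References

[1] J. A. Bazerque, B. Baingana, and G. B. Giannakis, "Identifiability of sparse structural equation models for directed and cyclic networks," *Proc. IEEE GlobalSIP*, 2013.

[2] B. Baingana and G. B. Giannakis, "Tracking switched dynamic network topologies from information cascades," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] B. Baingana, G. Mateos, and G. B. Giannakis, "Proximal-gradient algorithms for tracking cascades over social networks," *IEEE J. Sel. Topics Signal Process.*, vol. 8, 2014.

[4] B. Zaman, L. M. Lopez Ramos, and B. Beferull-Lozano, "Dynamic regret analysis for online tracking of time-varying structural equation model topologies," arXiv:2003.08145, 2020.

[5] L. Guo and L. Ljung, "Performance analysis of general tracking algorithms," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[6] C. Peng, Q. Zhu, X. Shen, and Y. Zhu, "Online joint state and topology estimation for nonlinear networks with closed-loop error guarantees," arXiv:2606.17797, 2026.

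[7] R. Rigobon, "Identification through heteroskedasticity," *Rev. Econ. Stat.*, vol. 85, 2003.

[8] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen, "backShift: Learning causal cyclic graphs from unknown shift interventions," *Proc. NeurIPS*, 2015.

[9] Y. Shen, B. Baingana, and G. B. Giannakis, "Tensor decompositions for identifying directed graph topologies and tracking dynamic networks," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[10] B. Huang, K. Zhang, M. Gong, and C. Glymour, "Causal discovery and forecasting in nonstationary environments with state-space models," *Proc. ICML*, 2019.

[11] J. Picard, "Estimation of the quadratic variation of nearly observed semimartingales with application to filtering," *SIAM J. Control Optim.*, vol. 31, 1993.

[12] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, and M. Vetter, "Microstructure noise in the continuous case: The pre-averaging approach," *Stochastic Process. Appl.*, vol. 119, 2009.

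[13] B. Zhou, "High-frequency data and volatility in foreign-exchange rates," *J. Bus. Econ. Stat.*, vol. 14, 1996.

[14] C. D. Wang and P. A. Mykland, "The estimation of leverage effect with high-frequency data," *J. Amer. Statist. Assoc.*, vol. 109, 2014.

[15] M. Hoffmann, "Rate of convergence for parametric estimation in a stochastic volatility model," *Stochastic Process. Appl.*, vol. 97, 2002.

[16] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.
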